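# THE WORST-CASE COST OF REJECTING ARMS ON FEW METRICS IN CONSTRAINED LINEAR BEST ARM IDENTIFICATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In constrained best arm identification with separately sampled metrics and unrelated arms, an optimal allocation examines at most two metrics of each rejected arm. We determine how far this sparsity extends to Gaussian linear models, in the limit of vanishing error probability. Suppose that $N$ arms (or $N$ tasks) have features in $\mathbb R^d$, there are $S$ constraints, and every rejection must rest on at most $r$ metrics. For $d\ge8$, the worst-case factor lost in expected sample complexity has order
$$1+\frac{\log(1+s/L)}{\log(1+r/L)},\qquad s=\min\{N,S\},\quad L=\min\{\log N,\ d\log(1+S/d)\}.$$
We also find exact constants. When $S=N\to\infty$ and the dimension is unrestricted, the loss is asymptotic to $\frac12\log^2N$ for $r=1$, and to an explicit integral for every $r=N^{o(1)}$. For $r=N^{\beta+o(1)}$ with non-integer $1/\beta>1$, it tends to $\lceil1/\beta\rceil$. The lower bounds for $r=1$ apply to every stopping rule based on a separate confidence set for each metric.

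## 1 INTRODUCTION

Constrained Best Arm Identification (BAI) asks for the arm with the best objective value among those that meet several constraints. A drug, for example, must pass many safety tests, and each test is a separate experiment. A candidate can be rejected because it clearly fails one test. It can also be rejected because it looks slightly bad on so many tests that it is unlikely to pass them all. This paper measures the value of the second kind of evidence.

Our starting point is *Multi-Task Best Arm Identification with Risk Constraint*, cited as [MT]. Its Theorem 2 describes a sparse optimal allocation for unrelated arms, in which each rejected arm is sampled on its objective or on its most distinguishable violated constraint. That theorem excludes a tie case. In all cases, Theorem 1 of [MT] shows that these two metrics suffice, because moving all constraint samples of a rejected arm to that constraint cannot reduce the evidence against it. Relying on only one of the two loses at most a factor of two.

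[MT] also extends its lower bound to two linear models, with features on the arms or on the tasks. It leaves open what the optimal allocation looks like there. We show that the sparsity does not carry over, even approximately, and we measure the loss. All our results concern Gaussian noise with known variances, the limit $\delta\to0$, and the worst case over instances. They hold in both linear models.

- We determine, up to absolute constants, the loss from basing each rejection on $r$ metrics, for all $r,N,S$ and all $d\ge8$ (Theorem 1). For $r=1$ and $S=N$, it has order $\log^2N$ already in dimension 8.
- We determine the leading constant when $r=N^{o(1)}$, $\min\{N,S\}$ is polynomial in $N$, and $d>\min\{N,S\}$ (Theorem 2).
- We show that the loss tends to $\lceil1/\beta\rceil$ when $r=S^{\beta+o(1)}$ with non-integer $1/\beta>1$, provided that $d\ge4$ and $S\le N\le\exp(S^{o(1)})$ (Theorem 3).

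**Constrained best arm identification.** Camilleri et al. (2022) and Lindner et al. (2022) study unknown linear constraints. Cai & Kandasamy (2025) study separately tested constraints for unrelated arms, and eliminate each arm by the cheapest single test. Katz-Samuels & Scott (2019) and Kone et al. (2025) require the agent to say whether each rejected arm is infeasible or suboptimal, for unrelated arms with vector observations. Our lists of $r$ metrics refine their requirement. We know of no earlier bound on its cost in linear models.

**Multiple correct answers.** Degenne & Koolen (2019) extend the theory of Garivier & Kaufmann (2016) to problems with several correct outputs. Our Proposition 1 specializes their result. The new part is the comparison of the resulting complexities.

**Covering problems and $\varepsilon$-nets.** The lower bound in Theorem 1 builds on the set system and the half-space embedding of Pach & Tardos (2013). Kupavskii et al. (2016) obtained the additional factor $d$ for $\varepsilon$-nets. Random set systems as hard instances go back at least to Komlós et al. (1992). Our upper bounds use threshold sampling (Duffield et al., 2005) and randomized rounding followed by repair (see Chekuri & Quanrud, 2019).

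## 2 PROBLEM FORMULATION

There are $M$ tasks, $K$ arms and $S+1$ metrics. Metrics $1,\dots,S$ are constraints, and metric $S+1$ is the objective. At each step the agent chooses one *source* $(a,i,j)$, consisting of a task, an arm and a metric. It observes an independent Gaussian sample with mean $m^a_{ij}$ and known positive variance. Arm $i$ is feasible in task $a$ if $m^a_{ij}\le b$ for all $j\in[S]$. The best arm $i^*(a)$ maximizes $m^a_{i(S+1)}$ among the feasible arms.

**Assumption 1.** *The means follow one of two models. The features are known, distinct and nonzero, and they span $\mathbb R^d$. The parameters $\theta$ are unknown and range over $\mathbb R^d$.*

- *Model A (features on arms): $m^a_{ij}=x_i^T\theta^a_j$. Here we put $N=K$.*
- *Model T (features on tasks): $m^a_{ij}=x_a^T\theta_{ij}$. Here we put $N=M$.*

**Assumption 2.** *In the instance $\mathcal P$, each task has a unique best arm, and no constraint mean equals $b$.*

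Model A is from Section 6 of [MT]. Model T is the $S$-constraint version of its Appendix E.2. Our examples have a common noise variance, so after shifting $b$ their constraints are also quantile constraints.

An *$r$-list strategy* stops at a time $\tau$ and recommends an arm $\hat i(a)$ for each task. For every other arm $i$, it also outputs a list of at most $r$ metrics. A constraint *disqualifies* $i$ if $i$ violates it. The objective disqualifies $i$ if $m^a_{i(S+1)}<m^a_{\hat i(a)(S+1)}$.

The output is correct if all recommended arms are feasible and every list contains at least one disqualifying metric. The strategy is *$\delta$-correct* if, for every parameter value, it stops with an incorrect output with probability at most $\delta$. For $r\ge S+1$, this is ordinary constrained BAI.

**Remark 1.** Some strategies produce lists implicitly. Suppose a strategy keeps a confidence region, valid at all times with probability $1-\delta$, that is a product over blocks of at most $r$ metrics. Suppose it stops when the region is nonempty and all its points have the same unique best arms. For each rejected arm, some block must contain a disqualifying metric at every point of its factor. Otherwise we could combine one exceptional point from each factor and contradict the stopping condition. The strategy is therefore an $r$-list strategy. Separate confidence sets for the metrics give $r=1$.

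**Remark 2.** [MT] bounds the norms of features and parameters, but its formulas let the alternatives range over all parameters. We use the same alternatives. Rescaling the features, the parameters and $b$ does not change the ratios studied below, so our examples can be made to satisfy those norm bounds.

**Additional notation.** For a nonnegative vector $y$, $|y|$ is the sum of its entries and $\mathrm{top}_r(y)$ is the sum of its $r$ largest entries. We write $u_+=\max\{u,0\}$. Logarithms are natural unless a base is shown.

## 3 SAMPLE COMPLEXITY

This section states the main results. The proofs are in the appendices.

### 3.1 SAMPLE COMPLEXITY OF LIST STRATEGIES

Let $\Delta^a_{ij}=m^a_{ij}-b$ for $j\in[S]$, and let $\Delta^a_{i(S+1)}=m^a_{i^*(a)(S+1)}-m^a_{i(S+1)}$. An *allocation* $n$ assigns a positive real sample size to each source. Let $V^a_{ij}(n)$ be the variance of the weighted least squares estimate of $\Delta^a_{ij}$. For a constraint, this is $x^T\Lambda^{-1}x$, where $x$ is the relevant feature and $\Lambda$ is the information matrix of the relevant regression.

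The *evidence* from metric $j$ against an arm $i\ne i^*(a)$ is
$$e^a_{ij}(n)=\frac{(\Delta^a_{ij})_+^2}{2V^a_{ij}(n)}.$$
It is nondecreasing and homogeneous of degree one in $n$. Define $\mathcal H_r(\mathcal P)$ as the infimum of $|n|$ subject to
$$\frac{(\Delta^a_{i^*(a)j})^2}{2V^a_{i^*(a)j}(n)}\ge1\quad(a\in[M],\ j\in[S]),\tag{1}$$
$$\mathrm{top}_r\big((e^a_{ij}(n))_{j\in[S+1]}\big)\ge1\quad(a\in[M],\ i\ne i^*(a)).\tag{2}$$
By homogeneity, $\mathcal H_{S+1}$ is the complexity $\mathcal H^*$ in Theorems 4 and 6 of [MT].

**Proposition 1.** *Under Assumptions 1–2, every family of $\delta$-correct $r$-list strategies satisfies*
$$\liminf_{\delta\to0}\frac{\mathbb E[\tau]}{\log(1/\delta)}\ge\mathcal H_r(\mathcal P).$$
*For each $\varepsilon>0$, some such family has upper limit at most $(1+\varepsilon)\mathcal H_r(\mathcal P)$ on every instance satisfying these assumptions.*

Thus $\mathcal H_r/\mathcal H^*$ is the factor lost by basing each rejection on $r$ metrics. In either model, define
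$$\Psi_r(N,S,d)=\sup_{\mathcal P}\frac{\mathcal H_r(\mathcal P)}{\mathcal H^*(\mathcal P)}.$$
The supremum is over instances satisfying Assumptions 1–2 with at most $N$ features, at most $S$ constraints and dimension at most $d$. The number of tasks in Model A and the number of arms in Model T are unrestricted.

### 3.2 THE ORDER OF THE LOSS

**Theorem 1.** *Let $N\ge2$ and $r,S,d\ge1$. Put $s=\min\{N,S\}$, $L=\min\{\log N,\ d\log(1+S/d)\}$, and*
$$\psi_r(s,L)=1+\frac{\log(1+s/L)}{\log(1+r/L)}.$$
*There are absolute constants $c_0,c_1>0$ such that, in both models, $\Psi_r(N,S,d)\le c_1\psi_r(s,L)$. If $d\ge8$, then also $\Psi_r(N,S,d)\ge c_0\psi_r(s,L)$.*

Take $r=1$ and $d\ge8$. The loss has order $\log^2N$ when $S\ge N$. It has order $d\log^2(1+S/d)$ when $S\ge d$ and $N$ is large enough. Longer lists help in proportion to $r$ until $r$ reaches $L$, and only logarithmically after that. When $S=N$, a bounded loss requires $r$ to be a positive power of $S$.

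### 3.3 EXACT CONSTANTS

Let $\xi$ be a standard exponential random variable. For $z>0$, define
$$g(z)=\mathbb E\Big[\frac1{z+\xi}\Big]=\int_0^\infty\frac{e^{-u}}{z+u}\,du.$$

**Theorem 2.** *Let $N\to\infty$ with $\min\{N,S\}=N^{\alpha+o(1)}$ for a fixed $\alpha\in(0,1]$. Let $r=N^{o(1)}$ and $d>\min\{N,S\}$. Then, in both models,*
$$\Psi_r(N,S,d)=(1+o(1))\int_{(1-\alpha)\log N}^{\log N}\frac{d\ell}{g(\ell/r)}.\tag{3}$$
*The upper bound holds for every $d$.*

**Theorem 3.** *Let $d\ge4$. The following hold in both models.*

*(a) If $r<S$ and $N\ge S+5$, then $\Psi_r(N,S,d)\ge2-r/S$.*

*(b) Let $S\to\infty$ with $S\le N\le\exp(S^{o(1)})$ and $r=S^{\beta+o(1)}$, where $\beta\in(0,1)$ is fixed and $1/\beta$ is not an integer. Then $\Psi_r(N,S,d)\to\lceil1/\beta\rceil$.*

For $S=N$ and $d>N$, these theorems give the following values.

| List length $r$ | Worst-case loss, up to a factor $1+o(1)$ |
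|---|---|
| $o(\log N)$ | $\log^2N/(2r)$ |
| $(\rho+o(1))\log N$, with $\rho>0$ | $\log N\cdot\int_0^1du/g(u/\rho)$ |
| $\log N\ll r=N^{o(1)}$ | $\log N/\log(r/\log N)$ |
| $N^{\beta+o(1)}$, with non-integer $1/\beta>1$ | $\lceil1/\beta\rceil$ |

**Insights and an illustrative example.** Suppose that arm $j$ violates only constraint $j$, and rejecting it takes one unit of samples on that constraint. Add an arm that violates every constraint slightly, so that each unit also gives evidence $1/S$ against it. Pooling rejects the extra arm for free. A list of $r$ metrics needs $S$ units on those $r$ constraints, so the total cost rises from $S$ to $2S-r$. The hard instances repeat this effect at many scales and make it impossible to serve all scales with the same samples.

**Technical novelty.** An $\varepsilon$-net lower bound concerns one scale and gives one logarithm. We need a single system that is hard at all scales, and a bound on how many scales one sample can serve. For Theorem 2, the upper bound rescales the regressions by a Poisson process. The lower bound tilts a random set system against an arbitrary allocation. The constants agree because both arguments reduce to the same identity for $g$.

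## 4 REDUCTION TO A COVERING PROBLEM

Let $A$ be a nonnegative matrix with no zero row. A vector $y\ge0$ is an *$r$-cover* of $A$ if $\mathrm{top}_r((A_{ij}y_j)_j)\ge1$ for every row $i$. Let $C_r(A)$ be the least $|y|$ of an $r$-cover, and let
$$C(A)=\min\{|c|:c\ge0,\ Ac\ge\mathbf 1\}.$$
We use two elementary facts. First, $C_r(A)\le(r'/r)C_{r'}(A)$ for $r\le r'$. Second, the linear program defining $C(A)$ has an optimal solution with no more nonzero entries than $A$ has rows.

**Lemma 1.** *Suppose that $C_r(A)\le R\,C(A)$ for all matrices with at most $N$ rows and at most $S$ columns of the form*
$$A_{ij}=\frac{(x_i^T\theta_j-b)_+^2}{x_i^TQ_jx_i},\qquad x_i\in\mathbb R^d\setminus\{0\},\quad Q_j\succ0.\tag{4}$$
*Then $\Psi_r(N,S,d)\le1/\gamma+R/(1-\gamma)$ for every $\gamma\in(0,1)$, in both models.*

Call $A$ *$D$-representable* if, for every $\varepsilon>0$, there are $z_i,v_j\in\mathbb R^D$ with $z_i^Tv_j\ne0$ and
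$$(1-\varepsilon)A_{ij}\le(z_i^Tv_j)_+^2\le A_{ij}.$$

**Lemma 2.** *If $A$ is $D$-representable with $N_0$ rows and $S_0$ columns, then in both models*
$$\Psi_r(N_0+D+1,\ S_0,\ D+1)\ge C_r(A)/C(A).$$

**Lemma 3.** *(a) Every matrix with $S_0$ columns is $S_0$-representable.*

*(b) Suppose each row of $A$ is constant on its support. Suppose there are $q_{ik}\in\mathbb Z$ and $p_{jk}\in\mathbb Z\cup\{-\infty\}$ such that $A_{ij}>0$ exactly when $p_{jk}\le q_{ik}$ for all $k\in[D]$. Then $A$ is $(D+1)$-representable.*

## 5 CONCLUSION

For unrelated arms, two metrics per rejected arm suffice to attain the lower bound of [MT]. In its Gaussian linear models, no fixed list length gives a bounded worst-case loss, and Theorems 1–3 quantify the trade-off. Our hard instances have tightly clustered features, and we make no claim about well-conditioned instances. The order of the loss below dimension 8 remains open in general. So do the constant in Theorem 2 in low dimension and the integer values of $1/\beta$ in Theorem 3.

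## A PROOF OF PROPOSITION 1

Index the sources by $p$, with means $m_p$ and variances $\sigma_p^2$. Put $\|u\|_n^2=\sum_pn_pu_p^2/(2\sigma_p^2)$ and $\ell=\log(1/\delta)$. For an output $\zeta$, let $W_\zeta$ be the set of mean vectors in the model for which $\zeta$ is incorrect. Define
$$D_\zeta(n,m)=\inf_{m'\in W_\zeta}\|m-m'\|_n.$$

A correct output becomes incorrect if a recommended arm violates a constraint, or if all metrics on some list cease to disqualify their arm. Different metrics have disjoint parameters, so their squared distances add. Hence $D_\zeta(n,m)^2$ is the minimum of the left sides of (1) and the sums of evidence over the lists. Therefore
$$\mathcal H_r=\inf\{|n|:\max_\zeta D_\zeta(n,m)\ge1\}.$$
By monotonicity, allowing zero sample sizes does not change this infimum.

**Lower bound.** Fix $T<\mathcal H_r$ and an output $\zeta$. By compactness of $\{n\ge0:|n|\le T\}$, there are a finite $W'\subset W_\zeta$ and $\eta>0$ such that $\min_{m'\in W'}\|m-m'\|_n^2\le1-2\eta$ on this set.

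Let $n(t)$ be the sample counts at time $t$. By the strong law of large numbers, the following holds with probability $1-o(1)$. For all $t\le T\ell$ and $m'\in W'$, the log-likelihood ratio of $m$ to $m'$ is at most $\|m-m'\|_{n(t)}^2+\eta\ell$. If $\tau\le T\ell$, some $m'\in W'$ then has log-likelihood ratio at most $(1-\eta)\ell$ at time $\tau$.

For fixed $m'$, a change of measure bounds the probability of this event together with output $\zeta$ by $e^{(1-\eta)\ell}\delta=\delta^\eta$. Summing over $m'$ and $\zeta$ gives $\mathbb P(\tau\le T\ell)\to0$.

**Upper bound.** We alternate exploration and verification, as in Karnin (2016). Assume $\delta\le1/2$. Round $k=1,2,\dots$ uses fresh samples and has three steps.

1. Sample each source $\lceil\sqrt{k\ell}\rceil$ times, obtaining empirical means $\hat m$. Choose an output $\zeta$ and proportions $\omega$ that maximize $D_\zeta(\omega,\hat m)$. Call the maximum $\hat D$. If $\hat D^2<1/(k\ell)$, go to the next round.
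2. Sample source $p$ a further $n_p=1+\lfloor(1+\varepsilon)^3k\ell\,\omega_p/\hat D^2\rfloor$ times, obtaining new empirical means $\hat m'$.
3. Output $\zeta$ if $D_\zeta(n,\hat m')^2\ge(1+\varepsilon)k\ell+B$.

Given step 1, $2\|\hat m'-m\|_n^2$ is chi-squared with one degree of freedom per source. An incorrect output forces $\|\hat m'-m\|_n^2$ to reach the threshold. We can choose $B$, depending only on $\varepsilon$ and the number of sources, so that this has probability at most $\delta^k/2$. Summing over $k$ proves $\delta$-correctness.

The triangle inequality gives $|D_\zeta(n,m)-D_\zeta(n,\hat m)|\le\|m-\hat m\|_n$. If $\hat m$ lies in a small fixed neighborhood of $m$, it follows that $\hat D^{-2}\le(1+\varepsilon)\mathcal H_r$ and $D_\zeta(n,m)^2\ge(1+\varepsilon)^2k\ell$.

So, for large $\ell$, round $k$ stops at cost at most $((1+\varepsilon)^4\mathcal H_r+o(1))k\ell$, except with probability $e^{-\Omega(\sqrt{k\ell})}$. Its cost is always $O((k\ell)^2)$. Summing over rounds and renaming $\varepsilon$ completes the proof. ∎

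## B PROOFS OF THE REDUCTIONS

### B.1 PROOF OF LEMMA 1

A *group* consists of the task–arm pairs that share their constraint parameters. It is one task in Model A and one arm in Model T. A group has at most $N$ pairs and has its own regression for each constraint.

Let $n$ satisfy (1)–(2) with $r=S+1$. The allocation $n/\gamma$ satisfies (1). It also satisfies (2), for any $r$, for each rejected pair whose objective evidence under $n$ is at least $\gamma$.

Fix a group, and let $c_j$ be the total sample size of its $j$-th regression. For each remaining rejected pair $p$ in the group, put $A_{pj}=e_{pj}(n)/c_j$. This matrix has the form (4). It satisfies $Ac\ge(1-\gamma)\mathbf 1$, so it has an $r$-cover $y$ with $|y|\le R|c|/(1-\gamma)$.

Scaling the design of regression $j$ to total size $y_j$ gives evidence $A_{pj}y_j$. Add these scaled designs, over all groups, to $n/\gamma$. The result satisfies (1)–(2) and costs at most $(1/\gamma+R/(1-\gamma))|n|$. ∎

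### B.2 PROOF OF LEMMA 2

By letting $\varepsilon\to0$, we may assume $A_{ij}=(z_i^Tv_j)_+^2$. We may also delete repeated $z_i$. Take $b=1$ and all noise variances equal to $1/2$. Let $u_1,\dots,u_D$ be the standard basis of $\mathbb R^D$, and fix $\kappa>0$ with $\kappa\|v_j\|_\infty<1$ for all $j$. For small $\eta>0$, define
$$x_i=(1,\eta z_i),\qquad x'_k=(0,\kappa u_k),\qquad\theta_j=(1,v_j).$$

In Model A, take one task with arms $x_i$, $x'_k$ and $(1/2,0)$. The constraint parameters are the $\theta_j$, and the objective parameter is $(1,0)$. The best arm is $(1/2,0)$. Each $x'_k$ is feasible and worse. Each $x_i$ is infeasible and has a better objective.

In Model T, take tasks $x_i$ and $x'_k$, and two arms. Arm 1 has constraint parameters $\theta_j$ and objective parameter $(1,\dots,1)$. All parameters of arm 2 are zero. Arm 1 is best in the tasks $x'_k$. In the tasks $x_i$, it is infeasible and has a better objective than arm 2.

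In both models, the rejected pair with feature $x_i$ has zero objective evidence. Its evidence from constraint $j$ is
$$e_{ij}=\frac{\eta^2A_{ij}}{x_i^TG_j^{-1}x_i},$$
where $G_j$ is the sum of $xx^T$ over the samples in the regression for $\theta_j$.

Let $y_j$ be the number of those samples. All first coordinates lie in $[0,1]$, so Cauchy–Schwarz gives
$$1\le(x_i^TG_j^{-1}x_i)(G_j)_{11}\le(x_i^TG_j^{-1}x_i)\,y_j.$$
Hence $e_{ij}\le\eta^2A_{ij}y_j$, and $\mathcal H_r\ge C_r(A)/\eta^2$.

Conversely, fix $c>0$ with $Ac\ge\mathbf 1$. Give every source $1/\eta$ samples, and add $c_j/\eta^2$ samples at $x_1$ in the regression for $\theta_j$. Since
$$x_i=x_1+\frac\eta\kappa\sum_k(z_{ik}-z_{1k})\,x'_k,$$
the Gauss–Markov theorem gives $x_i^TG_j^{-1}x_i\le\eta^2/c_j+O(\eta^3)$. Thus $\sum_je_{ij}\ge1-O(\eta)$.

Every other condition in (1)–(2) involves a gap bounded away from zero, so it holds for small $\eta$. Therefore $\mathcal H^*\le(1+O(\eta))|c|/\eta^2$. Let $\eta\to0$ and then $|c|\to C(A)$. ∎

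### B.3 PROOF OF LEMMA 3

For (a), let the $v_j$ be the standard basis. Put $z_{ij}=\sqrt{A_{ij}}$ if $A_{ij}>0$, and $z_{ij}=-1$ otherwise.

For (b), let $a_i$ be the nonzero value in row $i$. For large $Q$, put
$$z_i=\sqrt{a_i}\,\big(1,(Q^{-2q_{ik}})_k\big),\qquad v_j=\big(1,(-Q^{2p_{jk}-1})_k\big).$$
If all the inequalities hold, then $z_i^Tv_j/\sqrt{a_i}\in[1-D/Q,1]$. Otherwise it is at most $1-Q<0$. ∎

## C PROOF OF THEOREM 1

### C.1 UPPER BOUND

**Lemma 4.** *Let $A$ have at most $N$ rows. Let $c\ge0$ satisfy $Ac\ge\mathbf 1$ and have at most $s$ nonzero entries. Let $0<\varepsilon\le1/2$ and $r>T\ge4\varepsilon^{-2}\log(N/\varepsilon)$. Then $A$ has an $r$-cover $y\ge c$ with*
$$|y|\le\frac{1+2\varepsilon+\kappa}{(1-\varepsilon)^2}\,|c|,\qquad\kappa=\left\lceil\frac{(\log(s/(\varepsilon^2r)))_+}{\log(r/T)}\right\rceil.$$

*Proof.* Delete the columns outside the support of $c$, and rescale so that $|c|=1$. Put $q=r/T$ and $t_k=q^{-k}/(\varepsilon r)$ for $0\le k<\kappa$. Independently for each $j$ and $k$, let $W_{jk}$ equal $\max\{c_j,t_k\}$ with probability $c_j/\max\{c_j,t_k\}$, and zero otherwise. Define
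$$y_j=c_j+\varepsilon/s+\sum_kW_{jk}.$$
Then $\mathbb E|y|\le1+\varepsilon+\kappa$.

Fix a row $i$, and define $Z_j\le A_{ij}y_j$ as follows.

- If $A_{ij}<\varepsilon$, put $Z_j=0$.
- If $\varepsilon q^k\le A_{ij}<\varepsilon q^{k+1}$ with $0\le k<\kappa$, put $Z_j=A_{ij}W_{jk}$. Here $1/r\le A_{ij}t_k<1/T$.
- If $A_{ij}\ge\varepsilon q^\kappa$, put $Z_j=A_{ij}(c_j+\varepsilon/s)$. Here $A_{ij}\ge s/(\varepsilon r)$.

The $Z_j$ are independent, and their total mean is at least $1-\varepsilon$. Each is either deterministic or at most $1/T$. The Chernoff bound gives
$$\mathbb P\Big(\sum_jZ_j<(1-\varepsilon)^2\Big)\le e^{-\varepsilon^2T/4}\le\varepsilon/N.$$
Every nonzero $Z_j$ is at least $1/r$, so $\mathrm{top}_r(Z)\ge\min\{1,\sum_jZ_j\}$.

Repair each failed row by adding $1/\max_jA_{ij}\le1$ to its best column. The expected total repair cost is at most $\varepsilon$. Finally divide by $(1-\varepsilon)^2$, and take an outcome whose cost is at most the mean. ∎

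**Corollary 1.** *If $A$ has at most $N$ rows and $S$ columns, $s\ge\min\{N,S\}$ and $L'\ge\log(2N)$, then $C_r(A)=O(\psi_r(s,L'))\,C(A)$.*

*Proof.* Take an optimal $c$ with at most $s$ nonzero entries. For $r\ge32L'$, apply Lemma 4 with $\varepsilon=1/2$ and $T=16L'$. In this range, $\log(r/T)$ is at least a constant multiple of $\log(1+r/L')$.

For $r<32L'$, note that $\psi_r(s,L')\ge1+(L'/r)\log(1+s/L')$. If $s\le L'$, the cover $\max\{1,s/r\}\,c$ suffices. If $s>L'$, use $C_r\le(r'/r)C_{r'}$ with $r'=\lceil32L'\rceil$. ∎

We now bound $C_r(A)/C(A)$ for matrices of the form (4). Lemma 1 with $\gamma=1/2$ then gives the upper bound in Theorem 1. We use the inequality $\psi_r(s,aL)\le a\,\psi_r(s,L)$ for $a\ge1$.

If $L=\log N$, apply Corollary 1 with $L'=2L$. Otherwise
$$\log(1+S)\le L=d\log(1+S/d)<\log N.$$
Hence $s=S\ge L$, and $1+L/r=O(\psi_r(s,L))$. If $S<d$, then $S\le L/\log2$, and the bound $C_r\le\max\{1,S/r\}\,C$ suffices.

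Assume now that $S\ge d$, so $d\le L/\log2$. Let $c$ be optimal and put $f_{ij}=A_{ij}c_j$. Call an entry *heavy* if $f_{ij}\ge1/d$. If the heavy entries of a row sum to at least $1/2$, then so do its $d$ largest entries. All such rows are $r$-covered by $2\max\{1,d/r\}\,c$, at cost $O(\psi_r(s,L))|c|$.

In every other row, set the heavy entries to zero and round the remaining $f_{ij}$ down to multiples of $1/(4S)$. The rounded row has sum at least $1/4$. It is determined by the signs at $x_i$ of the polynomials
$$x^T\theta_j-b\qquad\text{and}\qquad c_j(x^T\theta_j-b)^2-t\,x^TQ_jx,$$
where $t$ is $1/d$ or a positive multiple of $1/(4S)$ below $1/d$. There are at most $6S^2/d$ such polynomials.

Warren's theorem, in the form given by Goldberg & Jerrum (1995), states that $k\ge d$ polynomials of degree at most $D$ in $d$ real variables have at most $(8eDk/d)^d$ sign patterns in $\{-,0,+\}^k$. So there are at most $(96eS^2/d^2)^d=e^{O(L)}$ distinct rounded rows.

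Form a matrix $\tilde A$ from these rows, dividing column $j$ by $c_j$ and omitting columns with $c_j=0$. Then $C(\tilde A)\le4|c|$. Corollary 1 gives an $r$-cover of $\tilde A$ of cost $O(\psi_r(s,L))|c|$. This also covers the unrounded rows. Adding the two covers completes the proof of the upper bound. ∎

### C.2 LOWER BOUND

**Lemma 5.** *Let $k,m\ge1$ and $h\ge0$ be integers, and put $B=km$. There is a $(4k+3)$-representable matrix $A$ with $B2^{m+h}$ columns and at most $2^{h+1}4^B$ rows such that, for all $r$,*
$$\frac{C_r(A)}{C(A)}\ge\frac{h+1}{64\log(1+4r/B)}.$$

*Proof.* **Step 1: one scale.** We use a binary version of the Pach–Tardos system. For $p,q\in\{0,1\}^m$, let
$$R(p,q)=\{(l,w)\in[m]\times\{0,1\}^m:\ w_{\le l}=p_{\le l},\ w_{\ge l}=q_{\ge l}\}.$$
This set has one element at level $l$ if $p_l=q_l$, and none otherwise.

Let $E$ consist of $k$ disjoint copies of $[m]\times\{0,1\}^m$, so $|E|=B2^m$. A *route* is a union of one set $R(p,q)$ from each copy. There are at most $4^B$ routes, each of size at most $B$. A route is *long* if its size is at least $B/2$.

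We claim that any $H\subseteq E$ that meets every long route has $|H|\ge|E|/4$. Work in one copy, and let $H'$ be the part of $H$ in it. Call $(l,w)$ *clean* if $H'$ contains neither $(l,w)$ nor the element obtained by flipping bit $l$ of $w$. At most $2|H'|$ elements are not clean.

Let $\pi_l$ fix $w$ when $(l,w)$ is clean, and flip bit $l$ otherwise. This is a permutation of $\{0,1\}^m$. Starting from $w^0=q$, put $w^l=\pi_l(w^{l-1})$ and $p=w^m$. Then $R(p,q)$ consists exactly of the clean elements among the $(l,w^{l-1})$, so it avoids $H'$.

If $q$ is uniform, so is each $w^{l-1}$. Hence some $q$ gives $|R(p,q)|\ge m-2|H'|/2^m$. Combining the copies gives a route that avoids $H$ and has size at least $B-2|H|/2^m$. This route is long if $|H|<|E|/4$, which proves the claim.

**Step 2: the matrix.** The columns are the $S_0=|E|2^h$ elements of $E\times[2^h]$. Take one row for each long route $R$ and each dyadic interval $J\subseteq[2^h]$. The row equals $2/(B|J|)$ on $R\times J$ and zero elsewhere. The all-ones vector shows that $C(A)\le S_0$.

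The condition $w_{\le l}=p_{\le l}$ says that $p$, read as a binary integer, lies in an interval determined by $(l,w)$. The same holds for the reversal of $q$. Membership in a route therefore needs four inequalities per copy, which are made vacuous for columns in other copies. Membership in $J$ needs two more. Lemma 3(b) gives the representation.

**Step 3: summing over scales.** Let $y$ be an $r$-cover, and fix a length $t\in\{1,2,4,\dots,2^h\}$. Call column $j$ *large* if $y_j\ge Bt/(4r)$.

For $|J|=t$, the $r$ largest entries of $y$ on $R\times J$ sum to at least $Bt/2$. Columns that are not large contribute at most $Bt/4$. Hence, for some $e\in R$, the large columns in $\{e\}\times J$ have total weight at least $t/4$. This remains true if each $y_j$ is replaced by $\min\{y_j,t\}$.

For fixed $J$, the elements $e$ with this property meet every long route, so there are at least $|E|/4$ of them. Summing over the $2^h/t$ intervals gives
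$$\sum_j\min\{y_j,t\}\,\mathbb I(t\le4ry_j/B)\ge S_0/16.$$

Now sum over the $h+1$ lengths. Column $j$ contributes at most
$$y_j\sum_{i\ge0}\min\{1,\,2^{-i}\cdot4r/B\}\le4y_j\log(1+4r/B).$$
Here we telescoped the inequality $\min\{1,u\}\le4[\log(1+u)-\log(1+u/2)]$. The lemma follows. ∎

It remains to choose the parameters. The definitions give $\log s\le L\le d\log(1+s/d)$ and $L\ge\log2$. If $L$ is below an absolute constant, then $\psi_r(s,L)$ is bounded, and $\Psi_r\ge1$ suffices. So assume that $L$ is large. Since $(e^u-1)/u\ge e^{u/2}$, we have
$$s/L\ge e^{L/(2d)}.\tag{5}$$
Choose
$$h=\lfloor\tfrac14\log_2(s/L)\rfloor,\qquad m=\min\{h+1,\lfloor L/8\rfloor\},\qquad k=\min\{\lfloor d/4\rfloor-1,\lfloor L/(8m)\rfloor\}.$$
Then $k,m\ge1$, because $d\ge8$, and $B=km\le L/8$.

The instance from Lemma 2 has dimension $4k+4\le d$ and at most $(L/4)\sqrt{s/L}\le S$ constraints. Its number of features is at most
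$$2^{h+1}4^B+4k+4\le2\sqrt N+\tfrac12\log N+4\le N.$$

If either minimum is attained by its second term, then $B\ge L/16$. Otherwise (5) gives $B\ge d(h+1)/11\ge L/88$. Also $h+1\ge\frac15\log(1+s/L)$. Lemma 5 and the bound $\Psi_r\ge1$ now give $\Psi_r\ge c_0\psi_r(s,L)$. ∎

## D PROOF OF THEOREM 2

### D.1 PROPERTIES OF $g$

The function $g$ decreases, while $zg(z)$ increases and stays below one. Integration by parts gives $g(z)=\mathbb E\log(1+\xi/z)$. By Jensen's inequality,
$$1/(z+1)\le g(z)\le\log(1+1/z).$$
Also $g(z)\sim\log(1/z)$ as $z\to0$. These facts give the special cases in the table.

Let $U$ be uniform on $(0,1)$ and independent of $\xi$. The identity used in both bounds is
$$\int_0^1e^{-z(1/u-1)}\,du=\mathbb P\Big(U>\frac z{z+\xi}\Big)=1-zg(z).\tag{6}$$

Write $\lambda(\ell)=1/g(\ell/r)$, and let $I$ be the integral in (3). The function $\lambda$ increases and $\lambda(\ell)/\ell$ decreases. Therefore
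$$\tfrac\alpha2\,\lambda(\log N)\log N\le I\le\lambda(\log N)\log N.$$
In particular, $I\to\infty$ and $I=O(\log^2N)$. Moving the limits of integration by $O(\varepsilon\log N)$ changes $I$ by a factor $1+O(\varepsilon)$.

Below, $\varepsilon$ is fixed and small compared with $\alpha$, and $N$ is large. Constants in $O(\varepsilon)$ may depend on $\alpha$.

**Lemma 6.** *Let $\Gamma_1<\Gamma_2<\cdots$ be the arrival times of a unit-rate Poisson process. For $\ell>0$,*
$$\mathbb P\Big(\sum_{k=1}^r\frac{\lambda(\ell)}{\Gamma_k}\le1\Big)\le(2+\ell)e^{-\ell}.$$

*Proof.* Put $z=\ell/r$. The ratios $\Gamma_k/\Gamma_{r+1}$, $k\le r$, are the order statistics of independent uniforms $U_k$, and are independent of $\Gamma_{r+1}$. The event is $\sum_k1/U_k\le g(z)\Gamma_{r+1}$. By Markov's inequality and (6), its probability is at most
$$\mathbb Ee^{zg(z)\Gamma_{r+1}}\,\big(\mathbb Ee^{-z/U}\big)^r=\frac{[e^{-z}(1-zg(z))]^r}{(1-zg(z))^{r+1}}=\frac{e^{-\ell}}{1-zg(z)}.$$
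Finally, Cauchy–Schwarz gives $1-zg(z)=\mathbb E[\xi/(z+\xi)]\ge1/(z+2)$. ∎

### D.2 UPPER BOUND

Let $A$ have at most $N$ rows and $S$ columns. Take an optimal $c$ with at most $s=\min\{N,S\}$ nonzero entries. Delete the other columns and rescale so that $|c|=1$.

Put $v_0=N^{-\alpha-\varepsilon}$. Define $\ell(v)=\log(N^{1+2\varepsilon}v)$ on $[v_0,1/\varepsilon]$, and extend it by its endpoint values outside this interval. Give column $j$ an independent Poisson process $\Pi_j$ on $(0,\infty)$ with intensity $c_j\lambda(\ell(v))v^{-2}\,dv$. Set
$$y_j=rv_0+\sum_{v\in\Pi_j,\ v>v_0}\min\{v,1/\varepsilon\}.$$
Then
$$\mathbb E|y|\le srv_0+\int_{v_0}^{1/\varepsilon}\lambda(\ell(v))\frac{dv}v+\lambda(\ell(1/\varepsilon))\le(1+O(\varepsilon))I.$$

Fix a row $i$. Put $t_i=1/\max_jA_{ij}\le1$ and $\ell_i=\ell(N^{-\varepsilon}t_i)$. Then $\log(N^{1+\varepsilon}t_i)\le\ell_i\le2\log N$.

Consider the points $A_{ij}v$ with $v\in\Pi_j$ and $A_{ij}\ge\varepsilon$. They form a Poisson process. At $u\ge\varepsilon/r\ge N^{-\varepsilon}$, its intensity is
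$$u^{-2}\sum_{j:A_{ij}\ge\varepsilon}c_jA_{ij}\,\lambda(\ell(u/A_{ij}))\ge(1-\varepsilon)\lambda(\ell_i)u^{-2}.$$
The process on $(0,\infty)$ with the intensity on the right is $\{(1-\varepsilon)\lambda(\ell_i)/\Gamma_k\}_{k\ge1}$. Discarding points below $\varepsilon/r$ lowers the sum of its $r$ largest points by at most $\varepsilon$. By Lemma 6, our process therefore contains at most $r$ points whose sum is at least $1-2\varepsilon$, except with probability
$$(2+\ell_i)e^{-\ell_i}\le1/(Nt_i).$$

These points come from at most $r$ columns. If one of them has $v>1/\varepsilon$, its column satisfies $A_{ij}y_j\ge1$. Otherwise, each $y_j$ is at least the sum of the selected points of $\Pi_j$, since the term $rv_0$ pays for those below $v_0$. In both cases $\mathrm{top}_r((A_{ij}y_j)_j)\ge1-2\varepsilon$.

Repair each failed row by adding $t_i$ to its best column. The expected total repair cost is at most one. Dividing by $1-2\varepsilon$ gives $C_r(A)\le(1+O(\varepsilon))I\,C(A)$. Lemma 1 with $\gamma=\varepsilon$ proves the upper bound, because $I\to\infty$. ∎

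### D.3 LOWER BOUND

**Step 1: a random matrix.** Take $S_0=\min\{S,\lfloor N/3\rfloor\}$ columns. A *density* is an integer power $t$ of $1+\varepsilon$ in $[N^\varepsilon/S_0,\,N^{-\varepsilon}]$. A random set of density $t$ is $J=\{j:X_j\ge1\}$, where the $X_j$ are independent Poisson variables with mean $t$.

For each density, draw $\lfloor N^{1-\varepsilon/2}\rfloor$ independent sets. Each set gives a row equal to $1/((1-\varepsilon)tS_0)$ on $J$ and zero elsewhere. There are at most $N/3$ rows. Say that $J$ *refutes* a vector $y$ if $\mathrm{top}_r(y|_J)<(1-\varepsilon)tS_0$.

With probability tending to one, the matrix has both of the following properties.

(i) Every sampled set has $|J|\ge(1-\varepsilon)tS_0$. Hence $C(A)\le S_0$.

(ii) Let $t$ be a density, and let $\tilde y\in\{0,\dots,N^2\}^{S_0}$ be constant outside at most $N^{\varepsilon/4}/t$ coordinates. If a random set of density $t$ refutes $\tilde y$ with probability at least $N^{\varepsilon-1}/t$, then some sampled set refutes $\tilde y$.

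Property (i) follows from the Chernoff bound, since $t\to0$ and $tS_0\ge N^\varepsilon$. For (ii), there are $\exp(O(N^{\varepsilon/4}t^{-1}\log N))$ such vectors. Each escapes all sampled sets with probability at most $\exp(-N^{\varepsilon/2}/(2t))$, so a union bound applies. Fix a matrix with both properties.

**Step 2: an inequality at each scale.** Let $y$ be an integer $r$-cover with $|y|\le S_0I$. For $v\in[N^{3\varepsilon},N^{-2\varepsilon}S_0]$, put
$$\ell=\log(N^{1-2\varepsilon}v/S_0),\qquad z=\ell/r,\qquad w_j=z\,(y_j/v-1)_+.$$
Note that $\varepsilon\log N\le\ell\le\log N$. We claim that
$$\Phi(v):=\sum_j(1-e^{-w_j})>(1-4\varepsilon)\,zS_0/v.\tag{7}$$

Suppose not. Define
$$E=\sum_j\big(1-(1+w_j)e^{-w_j}\big)\in[0,\Phi],\qquad E'=E+\varepsilon zS_0/v.$$
Choose a power $t$ of $1+\varepsilon$ with $\ell/(1+\varepsilon)<tE'\le\ell$. Then $v/S_0\le t\le rv/(\varepsilon S_0)$, so $t$ is a density.

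Let $\mathbb P$ be the law of $(X_j)$ at this density, and put $Y=\sum_jw_jX_j$. Let $\mathbb Q$ make the $X_j$ independent Poisson variables with means $te^{-w_j}$. Then
$$\frac{d\mathbb P}{d\mathbb Q}=e^{Y-t\Phi},\qquad\mathbb E_{\mathbb Q}Y=t(\Phi-E),\qquad\mathrm{Var}_{\mathbb Q}Y=t\sum_jw_j^2e^{-w_j}\le2tE\le2\ell.$$
By Chebyshev's inequality, the event $F=\{|Y-t(\Phi-E)|\le2\sqrt\ell\}$ has $\mathbb Q(F)\ge1/2$. Therefore
$$\mathbb P(F)\ge\tfrac12e^{-\ell-2\sqrt\ell}\ge N^{\varepsilon-1}S_0/v\ge N^{\varepsilon-1}/t.$$

Put $\tilde y_j=\max\{y_j,\lfloor v\rfloor\}$, so $\tilde y_j\le v+vw_j/z$. For large $N$ we have $\ell+2\sqrt\ell\le(1+2\varepsilon)tE'$. Hence, on $F$,
$$\mathrm{top}_r(\tilde y|_J)\le\frac vz(\ell+Y)\le\frac vz(1+2\varepsilon)\,t\,(E'+\Phi-E)\le(1+2\varepsilon)(1-3\varepsilon)\,tS_0.$$
The last quantity is below $(1-\varepsilon)tS_0$, so $J$ refutes $\tilde y$ on $F$.

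The vector $\tilde y$ is constant outside at most $S_0I/v\le rI/(\varepsilon t)\le N^{\varepsilon/4}/t$ coordinates. By (ii), a sampled set refutes $\tilde y$, and hence refutes $y$. This contradiction proves (7).

**Step 3: integration.** Write $z=z(v)$. Divide (7) by $zg(z)$ and integrate over the range of $v$. Since $d\ell=dv/v$, the right side becomes $(1-O(\varepsilon))S_0I$.

On the left, column $j$ contributes only at $v\le\bar v:=\min\{y_j,N^{-2\varepsilon}S_0\}$. We may assume that $\bar v$ is in the range of integration. Put $\bar z=z(\bar v)$.

For $\bar vN^{-\varepsilon^2}\le v\le\bar v$, we have $(1-\varepsilon)\bar z\le z(v)\le\bar z$. By (6), these $v$ contribute at most
$$\frac1{(1-\varepsilon)\bar zg(\bar z)}\int_0^{y_j}\big(1-e^{-\bar z(y_j/v-1)}\big)\,dv=\frac{y_j}{1-\varepsilon}.$$
For smaller $v$, the integrand is at most $1/(zg(z))\le1+r$. These $v$ contribute at most $(1+r)N^{-\varepsilon^2}y_j=o(y_j)$.

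It follows that $|y|\ge(1-O(\varepsilon))S_0I$. Integer covers with $|y|>S_0I$ satisfy this bound trivially. Rounding an arbitrary cover up to integers costs at most $S_0=o(S_0I)$. Hence
$$C_r(A)/C(A)\ge(1-O(\varepsilon))I.$$
Lemmas 2 and 3(a) give an instance with at most $N$ features and dimension $S_0+1\le d$. Letting $\varepsilon\to0$ completes the proof. ∎

## E PROOF OF THEOREM 3

**Lower bounds.** Let $q>r$, and take as columns the $q^k$ leaves of a complete $q$-ary tree of depth $k$. Identify each node with its set $J$ of leaves. Every node, including the root and the leaves, gives a row equal to $1/|J|$ on $J$. Then $C(A)\le q^k$. The supports are intervals, so $A$ is 3-representable by Lemma 3(b).

Let $y$ be an $r$-cover and put $f(J)=\mathrm{top}_r(y|_J)$, so $f(J)\ge|J|$. The $r$ largest entries in an internal node lie in at most $r$ of its children. Therefore
$$\sum_{J'\text{ child of }J}f(J')\ge f(J)+(1-r/q)|J|.$$
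Summing level by level from the root to the leaves gives
$$|y|\ge\big(1+k(1-r/q)\big)q^k.$$

For (a), take $k=1$ and $q=S$. The matrix has $S+1$ rows, and Lemma 2 applies.

For (b), take $k=\lfloor1/\beta\rfloor$ and $q=\lceil r/\varepsilon\rceil$. Since $k\beta<1$, the matrix has $o(S)$ rows and columns. Lemma 2 gives $\liminf\Psi_r\ge1+k(1-\varepsilon)$, which tends to $\lceil1/\beta\rceil$ as $\varepsilon\to0$.

**Upper bound in (b).** Let $n$ satisfy (1)–(2) with lists of length $S+1$. Reserve one place on each list for the objective. Use the groups and sample sizes $c_j$ from Appendix B.1. For each rejected pair $p$ with objective evidence $o_p<1$, define the row
$$A_{pj}=\frac{e_{pj}(n)}{c_j(1-o_p)}.$$
Then $Ac\ge\mathbf 1$. Apply Lemma 4 in each group with list length $r-1$, with $s=S$, and with $T=4\varepsilon^{-2}\log(N/\varepsilon)=S^{o(1)}$. The fraction defining $\kappa$ tends to $1/\beta-1$, which is not an integer. So eventually $\kappa=\lceil1/\beta\rceil-1$.

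Scale regression $j$ by $y_j/c_j\ge1$. Condition (1) is preserved, and (2) now holds with lists of length $r$. Thus
$$\limsup\Psi_r\le\frac{\lceil1/\beta\rceil+2\varepsilon}{(1-\varepsilon)^2}.$$
Letting $\varepsilon\to0$ completes the proof. ∎
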